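# On Complementary Eigenvalues and the Unstable Motions of Symmetric Systems with Impacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each solution $(\lambda,x)$ of the Quadratic Eigenvalue Complementarity Problem (QEiCP) gives a motion $e^{\lambda t}x$ of a second-order system confined to a cone. We prove a converse when the three matrices are symmetric, the leading one is positive definite and impacts do not create energy. No impact law is prescribed, and impacts may accumulate.

On any closed convex cone, every growth exponent above an explicit threshold $\beta$ is an eigenvalue of the QEiCP. The threshold is nonpositive when the damping matrix is positive semidefinite, and it cannot be lowered in general. On a polyhedral cone, a motion with such an exponent equals some $e^{\lambda t}x$ up to an exponentially smaller error. Among these modes, the stable ones correspond to the local maximizers of the merit function used to solve the symmetric QEiCP.

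We also treat nonlinear Lagrangian systems with positive semidefinite damping and independent frictionless unilateral constraints. If zero is not an eigenvalue of the linearized QEiCP, every motion that tends to the equilibrium as $t\to-\infty$ is trivial or asymptotic to a mode. The largest eigenvalue, when positive, is always realized by such a motion.

**Keywords:** Eigenvalue Problems, Complementarity Problems, Unilateral Constraints, Impacts, Lyapunov Exponents.

**AMS Subject Classification:** 90C33, 34A60, 34D08, 70K20

## 1. Introduction

Let $A,B,C\in\mathbb R^{n\times n}$ and $Q(\lambda)=\lambda^2A+\lambda B+C$. Let $K\subseteq\mathbb R^n$ be a closed convex cone, with dual cone $K^*$. The *Quadratic Eigenvalue Complementarity Problem* [16] asks for $\lambda\in\mathbb R$ and $x\ne0$ such that

$$\textbf{QEiCP:}\quad w=Q(\lambda)x,\qquad x\in K,\quad w\in K^*,\quad x^Tw=0. \tag{1}$$

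The set of these eigenvalues $\lambda$ is denoted by $\sigma(K)$. **Throughout the paper $A$, $B$ and $C$ are symmetric and $A$ is positive definite (PD).**

Fernandes, Júdice, Fukushima and Iusem [6] studied the symmetric problem on $K=\mathbb R^n_+$. They showed that it can be solved by computing a stationary point for the maximization on the simplex of

$$\lambda_+(x)=\frac{-x^TBx+\sqrt{(x^TBx)^2-4(x^TAx)(x^TCx)}}{2x^TAx}, \tag{2}$$

provided the discriminant is positive there (strict co-hyperbolicity). The function (2) is a Rayleigh functional in the sense of Duffin [5]. Further existence conditions and algorithms are given in [2, 13].

A main reason for solving (1) is the unilateral system

$$A\ddot u+B\dot u+Cu=r,\qquad u\in K,\quad r\in K^*,\quad u^Tr=0, \tag{3}$$

where $A$, $B$ and $C$ represent mass, damping and stiffness. A solution of (1) gives the *mode* $u(t)=e^{\lambda t}x$, so a positive eigenvalue implies instability. Complementary eigenvalues are used in this way in contact mechanics [12, 14].

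The modes, however, are very special motions. A general motion of (3) has impacts, which may accumulate, and it need not be determined by its initial state [1, 15]. There is no superposition principle. It is therefore unclear whether the QEiCP describes any motion other than the modes themselves.

In this paper we show that it describes all the sufficiently fast ones, provided impacts do not create energy. Define

$$\chi(u)=\limsup_{t\to\infty}\frac{\log|u(t)|}{t},\qquad \beta=\max_{x\neq0}\frac{-x^TBx}{2x^TAx}. \tag{4}$$

If $\chi(u)>\beta$, then $\lambda=\chi(u)$ belongs to $\sigma(K)$ (Theorem 2.3). If in addition $K$ is polyhedral, then

$$u(t)=e^{\lambda t}x+O(e^{(\lambda-\delta)t}),\qquad \delta>0,$$

for a solution $(\lambda,x)$ of (1) (Theorem 3.2). When $B$ is positive semidefinite (PSD) we have $\beta\le0$, and these results cover every exponentially growing motion. The impact law may influence which mode is selected, but it cannot produce a new positive growth rate. Co-hyperbolicity is not needed.

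Theorem 4.1 is a nonlinear counterpart, for Lagrangian systems with PSD damping and independent constraints. It describes the motions that depart from an equilibrium at which zero is not an eigenvalue of the linearized QEiCP.

The closest earlier results that we know are the following.

- Without constraints, Laval, Mercier and Pellat [9] bounded the growth of dissipative systems through the positivity of $Q(\mu)$.
- For first-order gradient flows of homogeneous convex functionals, Bungert and Burger [3] proved that asymptotic profiles are eigenvectors. They use a monotone Rayleigh quotient. Our strategy is analogous, but it needs a quantity that involves the velocity and remains monotone across impacts.
- For systems with impacts, Cabot and Paoli [4] studied convergence to equilibrium under damping. Energy criteria for stability and instability appear in [1, 10, 17]. These results do not identify the exponent or the direction of an unstable motion.

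We also borrow the idea of deriving geometric decay from an error bound, as in [11] and in the Łojasiewicz method [7].

Section 2 deals with general convex cones and Section 3 with polyhedral cones. Nonlinear systems are treated in Section 4. Section 5 gives examples on the role of the hypotheses, and Section 6 contains some conclusions. The letter $c$ denotes positive constants that may change from line to line.

## 2. Growth Exponents on a Convex Cone

Let $u$ be a continuous function with values in $K$. A *reaction* along $u$ is a locally finite vector measure $r=w(t)\,d\nu$, with $\nu\ge0$, such that $w(t)\in K^*$ and $u(t)^Tw(t)=0$ for $\nu$-almost every $t$.

A *motion* is a locally Lipschitz function $u:[0,\infty)\to K$ whose velocity, taken right-continuous, has locally bounded variation and satisfies

$$A\,d\dot u+(B\dot u+Cu)\,dt=r, \tag{5}$$

$$dH\le-2\dot u^TB\dot u\,dt,\qquad H=\dot u^TA\dot u+u^TCu. \tag{6}$$

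Both relations hold in the sense of measures, and $r$ is a reaction along $u$. Inequality (6) says that the reaction supplies no energy. It holds, for instance, under Moreau's impact law with any restitution coefficient in $[0,1]$. Every mode is a motion.

For $\mu\in\mathbb R$ let

$$G_\mu=2\mu A+B,\qquad \Phi_\mu(x,y)=(y-\mu x)^TA(y-\mu x)+x^TQ(\mu)x.$$

Note that $G_\mu$ is PD exactly when $\mu>\beta$. The first lemma shows that a shift of the eigenvalue parameter preserves the class of motions.

**LEMMA 2.1** *Let $u$ be a motion and $\mu\in\mathbb R$. Then $v=e^{-\mu t}u$ is a motion for the matrices $(A,G_\mu,Q(\mu))$. In particular,*

$$E_\mu:=\dot v^TA\dot v+v^TQ(\mu)v=e^{-2\mu t}\Phi_\mu(u,\dot u)$$

*satisfies*

$$dE_\mu\le-2\dot v^TG_\mu\dot v\,dt. \tag{7}$$

*Proof* Substitution in (5) gives

$$A\,d\dot v+(G_\mu\dot v+Q(\mu)v)\,dt=e^{-\mu t}r, \tag{8}$$

and the right-hand side is a reaction along $v$. Next,

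$$\Phi_\mu(u,\dot u)=H-2\mu\,u^TA\dot u+\mu\,u^TG_\mu u.$$

Since $u^Tr=0$, the middle term is not affected by the reaction:

$$d(u^TA\dot u)=(\dot u^TA\dot u-u^TB\dot u-u^TCu)\,dt.$$

Together with (6), this gives

$$\begin{aligned}
d\Phi_\mu&\le2\left[-\dot u^TB\dot u-\mu\dot u^TA\dot u+\mu u^TB\dot u+\mu u^TCu+\mu u^TG_\mu\dot u\right]dt\\
&=\left[2\mu\Phi_\mu-2(\dot u-\mu u)^TG_\mu(\dot u-\mu u)\right]dt.
\end{aligned}$$

Multiplying by $e^{-2\mu t}$ we obtain (7). ∎

**LEMMA 2.2** *Let $u$ be a motion and $\mu>\beta$.*

*(i) If $E_\mu(t)\ge0$ for all $t$, then $\chi(u)\le\mu$.*

*(ii) If $E_\mu(t_0)<0$, then $E_\mu(t)<0$ for all $t\geq t_0$, and $\liminf_{t\to\infty}t^{-1}\log|u(t)|>\mu$.*

*Proof* (i) By (7), $\int_0^\infty|\dot v|^2dt$ is finite. Hence $|v(t)|\le|v(0)|+c\sqrt t$.

(ii) By (7), $v^TQ(\mu)v\le E_\mu(t)\le E_\mu(t_0)<0$ for $t\ge t_0$. So $|v|$ is bounded away from zero, and the lower limit is at least $\mu$. By continuity $E_{\mu'}(t_0)<0$ for some $\mu'>\mu$, and the same argument applies to $\mu'$. ∎

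Thus the function

$$\Lambda(x,y)=\sup\big(\{\beta\}\cup\{\mu>\beta:\Phi_\mu(x,y)<0\}\big)$$

is nondecreasing along every motion. It extends the merit function (2) to positions and velocities. Indeed, if $\lambda_+(x)>\beta$, then $\Lambda(x,y)\le\lambda_+(x)$, with equality for $y=\lambda_+(x)x$.

Below, $\theta$ denotes a fixed nonnegative $C^1$ function with compact support in $(0,1)$ and integral one, or its translate to the unit interval under consideration.

**THEOREM 2.3** *Let $K$ be a closed convex cone and let $u$ be a motion with $\chi(u)>\beta$. Then $\lambda=\chi(u)$ belongs to $\sigma(K)$, and as $t\to\infty$,*

$$\frac{\log|u(t)|}{t}\to\lambda,\qquad \dot u(t)=\lambda u(t)+o(|u(t)|).$$

*Every accumulation point of $u(t)/|u(t)|$ is an eigenvector associated to $\lambda$. Consequently the growth exponents larger than $\beta$ are exactly the eigenvalues larger than $\beta$.*

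*Proof* For large $\mu$ the matrix $Q(\mu)$ is PD, so $\lambda$ is finite by Lemma 2.2(i).

Let $\beta<\mu<\lambda$. By Lemma 2.2(i), $E_\mu$ takes a negative value. By part (ii), it is negative for all large $t$, and the lower limit of $t^{-1}\log|u(t)|$ exceeds $\mu$. Hence the limit exists. Part (ii) with $\mu=\lambda$ also shows that

$$E_\lambda(t)\ge0\quad\text{for all }t\ge0. \tag{9}$$

Fix $\mu_0\in(\beta,\lambda)$. For large $t$, the inequality $\Phi_{\mu_0}(u,\dot u)<0$ gives $u\ne0$ and $|\dot u|\le c|u|$. For each $\mu\in(\mu_0,\lambda)$ and all large $t$ we then have

$$0\le\Phi_\lambda(u,\dot u)\le\Phi_\lambda(u,\dot u)-\Phi_\mu(u,\dot u)\le c(\lambda-\mu)|u|^2,$$

with $c$ independent of $\mu$. Put $v=e^{-\lambda t}u$ and $S=Q(\lambda)$. We have shown that $E_\lambda=o(|v|^2)$. By (7) and (9),

$$\int_t^{t+1}|\dot v|^2\le cE_\lambda(t)=o(|v(t)|^2).$$

Let $t_k\to\infty$ be such that $v(t_k)/|v(t_k)|\to x$, and set $v_k(s)=v(t_k+s)/|v(t_k)|$ for $s\in[0,1]$. Then $v_k\to x$ uniformly and $\dot v_k\to0$ in $L^2$. Testing (8) with $\theta$ and with $\theta v_k$ gives

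$$\int_0^1\big[-\dot\theta A\dot v_k+\theta(G_\lambda\dot v_k+Sv_k)\big]\in K^*,$$

$$\int_0^1\big[-(\dot\theta v_k+\theta\dot v_k)^TA\dot v_k+\theta v_k^T(G_\lambda\dot v_k+Sv_k)\big]=0.$$

In the limit, $Sx\in K^*$ and $x^TSx=0$. So $(\lambda,x)$ solves (1).

As this holds for every accumulation point, $v^TSv=o(|v|^2)$. Hence $\dot v^TA\dot v=E_\lambda-v^TSv=o(|v|^2)$, which is the claim on $\dot u$. Finally, each eigenvalue is the exponent of its mode. ∎

In particular, if $B$ is PSD, an exponentially growing motion exists if and only if the QEiCP has a positive eigenvalue. The largest eigenvalue is then the largest growth rate over all dissipative impact laws.

## 3. The Polyhedral Case

In this section $K=\{x:a_j^Tx\ge0,\ j=1,\dots,m\}$.

### 3.1. *An Error Bound*

We use Hoffman's theorem [8]. It states that the distance from a point to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. The constant depends only on the system.

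The next lemma includes a vector $g$ that is needed in Section 4. In the present section $g=0$.

**LEMMA 3.1** *Let $S\in\mathbb R^{n\times n}$, $g\in K^*$, $K_0=\{x\in K:g^Tx=0\}$ and*

$$Z=\{z\in K_0:Sz\in K_0^*,\ z^TSz=0\}.$$

*There is a constant $c$ with the following property. Let $J$ be a compact interval of length one. Let $v:J\to K$ be Lipschitz, let $p$ have bounded variation, and let the vector function $f$ and the scalar function $\gamma$ be integrable. If*

$$dp+(Sv+f+\gamma g)\,dt$$

*is a reaction along $v$, then there exists $z\in Z$ such that*

$$\max_J|v-z|\le c\Big(\int_J(|\dot v|+|p|+|f|)\,dt+\max_Jg^Tv\Big). \tag{10}$$

*Proof* Denote the reaction by $r$ and the expression in parentheses in (10) by $\eta$. Let $I$ be the set of indices $j$ such that $a_j^Tv$ vanishes somewhere on $J$, and define

$$N_I=\operatorname{cone}\{a_j:j\in I\}+\mathbb Rg\subseteq K_0^*.$$

At almost every time, the density of $r$ is a nonnegative combination of those $a_j$ for which $a_j^Tv=0$. Hence $\int\theta\,r\in N_I$.

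The average $\bar v=\int\theta v\,dt$ belongs to $K$ and satisfies

$$S\bar v=\int\theta\,r-\Big(\int\theta\gamma\,dt\Big)g+\int(\dot\theta p-\theta f)\,dt.$$

So $\operatorname{dist}(S\bar v,N_I)\le c\eta$. Furthermore $\max_J|v-\bar v|\le\eta$. It follows that $0\le a_j^T\bar v\le c\eta$ for $j\in I$, and also $0\le g^T\bar v\le\eta$.

Therefore $\bar v$ violates by at most $c\eta$ a fixed linear description of the polyhedral cone

$$Z_I=\{z\in K:\ g^Tz=0,\ a_j^Tz=0\ (j\in I),\ Sz\in N_I\}\subseteq Z.$$

Hoffman's theorem gives $z\in Z_I$ with $|\bar v-z|\le c\eta$. There are only finitely many sets $I$, so $c$ can be chosen independently of $I$. ∎

The lemma depends only on which constraints are touched during $J$. The number and order of the impacts play no role.

### 3.2. *Convergence to a Mode*

**THEOREM 3.2** *Let $K$ be polyhedral and let $u$ be a motion with $\chi(u)>\beta$. Then there exist a solution $(\lambda,x)$ of (1) and $\delta>0$ such that, as $t\to\infty$,*

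$$u(t)=e^{\lambda t}x+O(e^{(\lambda-\delta)t}),\qquad \dot u(t)=\lambda e^{\lambda t}x+O(e^{(\lambda-\delta)t}).$$

*Proof* First let $\lambda>\beta$ and the motion $u$ be arbitrary. Write $v=e^{-\lambda t}u$, $S=Q(\lambda)$, $E=E_\lambda$ and $J=[t,t+1]$. Apply Lemma 3.1 to (8) with $g=0$, $p=A\dot v$ and $f=G_\lambda\dot v$. It gives $z\in Z$ with

$$\max_J|v-z|^2\le c\int_J|\dot v|^2. \tag{11}$$

Test (8) with $\theta(v-z)$. The reaction contributes a nonpositive term, because it is orthogonal to $v$ and $z\in K$. Integration by parts and (11) yield

$$\int_J\theta\,(v-z)^TSv\le c\int_J|\dot v|^2.$$

Since $z^TSz=0$, we have $v^TSv=2(v-z)^TSv-(v-z)^TS(v-z)$. Using (11) again, and then (7), we obtain

$$E(t+1)\le\int_J\theta E\le c\int_J|\dot v|^2\le c\,\big(E(t)-E(t+1)\big).$$

Hence there is $\vartheta\in(0,1)$, independent of the motion, such that

$$E(t+1)\le\vartheta E(t)\quad\text{for all }t\ge0. \tag{12}$$

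Now take $\lambda=\chi(u)$. By (9) and (12), $E(t)=O(e^{-2\delta t})$ for some $\delta>0$. Then (7) gives

$$\int_t^{t+1}|\dot v|\le c\sqrt{E(t)}=O(e^{-\delta t}).$$

So $v(t)=x+O(e^{-\delta t})$ for some $x$. By (11), $x$ belongs to the closed set $Z$. Moreover $x\neq0$, since otherwise $\chi(u)\le\lambda-\delta$. Thus $(\lambda,x)$ solves (1).

Finally, $v^TSx\ge0$ implies

$$v^TSv=(v-x)^TS(v-x)+2v^TSx\ge-c|v-x|^2.$$

Therefore $\dot v^TA\dot v=E-v^TSv=O(e^{-2\delta t})$. ∎

The theorem requires neither strict complementarity nor a simple eigenvalue.

### 3.3. *Stable Modes*

Let $(\lambda,x)$ solve (1) with $\lambda>\beta$. For $y\ne0$, the function $\mu\mapsto y^TQ(\mu)y$ has positive derivative on $(\beta,\infty)$. So $\lambda=\lambda_+(x)$, the function $\lambda_+$ is defined near $x$, and for $y$ near $x$,

$$\lambda_+(y)\le\lambda\iff y^TQ(\lambda)y\ge0. \tag{13}$$

The next result gives a dynamical meaning to the local solutions of the nonlinear program of [6].

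**THEOREM 3.3** *Let $K$ be polyhedral and let $(\lambda,x)$ solve (1) with $\lambda>\beta$.*

*(i) Suppose that $x$ is a local maximizer of $\lambda_+$ on $K$, and let $\varepsilon>0$. Then every motion with initial state close enough to $(x,\lambda x)$ has exponent $\lambda$ and satisfies $|e^{-\lambda t}u(t)-x|\le\varepsilon$ for all $t\ge0$.*

*(ii) Otherwise there are points $y\in K$ arbitrarily close to $x$ such that every motion with initial state $(y,\lambda y)$ has exponent larger than $\lambda$.*

*Proof* (i) By (13) we may decrease $\varepsilon$ so that $\varepsilon<|x|$ and $y^TQ(\lambda)y\ge0$ for all $y\in K$ with $|y-x|\le\varepsilon$.

Let $v=e^{-\lambda t}u$, and suppose that $|v-x|\le\varepsilon$ on $[0,T]$. Then $E_\lambda\ge0$ on this interval. By (7) and (12),

$$\int_0^T|\dot v|\le c\sum_{k\ge0}\sqrt{\vartheta^kE_\lambda(0)}\le c\sqrt{E_\lambda(0)}.$$

As the initial state tends to $(x,\lambda x)$, both $E_\lambda(0)$ and $|v(0)-x|$ tend to zero. For close initial states, $|v-x|$ therefore never reaches $\varepsilon$. In particular $\chi(u)=\lambda$.

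(ii) By (13) there are points $y\in K$ arbitrarily close to $x$ with $\Phi_\lambda(y,\lambda y)=y^TQ(\lambda)y<0$. Apply Lemma 2.2(ii). ∎

## 4. Nonlinear Systems

### 4.1. *Departing Motions*

Consider a system with mass matrix $M(q)$, damping matrix $D(q)$ and potential $V(q)$, all of class $C^3$ near $q=0$. The matrices are symmetric, $M$ is PD, $D$ is PSD, and $V(0)=0$. The constraint set is

$$K=\{q:q_1\ge0,\dots,q_m\ge0\}.$$

Finitely many smooth unilateral constraints with linearly independent gradients take this form in suitable local coordinates.

Motions are defined on any interval as in Section 2. Writing $p=M(q)\dot q$, we replace (5) and (6) by

$$dp+\Big(D(q)\dot q+\nabla V(q)-\tfrac12\nabla_q\big(\dot q^TM(q)\dot q\big)\Big)dt=r, \tag{14}$$

$$dH\le-2\dot q^TD(q)\dot q\,dt,\qquad H=\dot q^TM(q)\dot q+2V(q). \tag{15}$$

Assume that $0$ is an equilibrium, that is, $g=\nabla V(0)\in K^*$. Let $P=\{i:g_i>0\}$ be the set of loaded contacts. The *linearized QEiCP* is problem (1) with

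$$A=M(0),\quad B=D(0),\quad C=\nabla^2V(0),\quad K_0=\{x\in K:x_i=0\text{ for }i\in P\}.$$

Its spectrum $\sigma(K_0)$ is finite, since each eigenvalue is a root of a principal minor of $Q(\lambda)$ and $A$ is PD.

A motion on an interval $(-\infty,t_0)$ is called *departing* if it is not identically zero and $(q,\dot q)\to(0,0)$ as $t\to-\infty$.

**THEOREM 4.1**

*(i) Let $q$ be a departing motion. Assume that $0\notin\sigma(K_0)$, or that $q(t)=O(e^{\varepsilon t})$ as $t\to-\infty$ for some $\varepsilon>0$. Then there exist a solution $(\lambda,x)$ of the linearized QEiCP with $\lambda>0$, and a number $\delta>0$, such that as $t\to-\infty$,*

$$q(t)=e^{\lambda t}x+O(e^{(\lambda+\delta)t}),\qquad\dot q(t)=\lambda e^{\lambda t}x+O(e^{(\lambda+\delta)t}). \tag{16}$$

*(ii) If $\sigma(K_0)$ has a positive element, then some departing motion satisfies (16) with $\lambda=\max\sigma(K_0)$.*

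*(iii) Let $(\lambda,x)$ solve the linearized QEiCP with $\lambda>0$, and let $w=Q(\lambda)x$. If $x_i+w_i>0$ for all $i\in\{1,\dots,m\}\setminus P$, then some departing motion without impacts satisfies (16) with this pair.*

The motion in (ii) satisfies the energy inequality (15). We do not claim that it obeys an impact law prescribed in advance. The proof of the theorem occupies the next three subsections.

### 4.2. *Estimates for Motions with Nonpositive Energy*

Consider a motion with $H\le0$ that stays in a small ball $|q|\le R$. We have

$$H=\dot q^TM(q)\dot q+2g^Tq+q^TCq+O(|q|^3)$$

and $g^Tq\ge0$. Hence

$$|\dot q|\le c|q|,\qquad0\le g^Tq\le c|q|^2. \tag{17}$$

In particular, $q$ vanishes either nowhere or identically, and $|q|$ varies by a bounded factor on intervals of length one.

For $\mu\ge0$ define

$$v=e^{-\mu t}q,\qquad E_\mu=e^{-2\mu t}\big(H-2\mu\,q^Tp+\mu\,q^TG_\mu q\big).$$

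Let $Z_\mu$ be the set $Z$ of Lemma 3.1 for $S=Q(\mu)$. It equals $\{0\}$ exactly when $\mu\notin\sigma(K_0)$.

**LEMMA 4.2** *For such a motion,*

$$E_\mu=\dot v^TA\dot v+v^TQ(\mu)v+2e^{-\mu t}g^Tv+O(|q||v|^2), \tag{18}$$

$$dE_\mu\le\big(-2\dot v^TG_\mu\dot v+c|q||v|^2\big)\,dt. \tag{19}$$

*For each compact interval $J$ of length one in its domain there is $z\in Z_\mu$ such that, at every point of $J$,*

$$|v-z|\le c\Big(\int_J|\dot v|^2\Big)^{1/2}+c|q||v|, \tag{20}$$

$$-v^TQ(\mu)v\le c\int_J|\dot v|^2+c|q||v|^2. \tag{21}$$

*The constants do not depend on the motion, on $R$ small, or on $\mu$ in a bounded interval in (18) and (19). In (20) and (21) they may also depend on $\mu$.*

*Proof* By (17), $p=A\dot q+O(|q|^2)$, and (14) reads

$$dp+\big(B\dot q+Cq+g+O(|q|^2)\big)\,dt=r.$$

Formula (18) follows by expansion. Since $q^Tr=0$,

$$d(q^Tp)=\big(\dot q^TA\dot q-q^TB\dot q-q^TCq-g^Tq+O(|q|^3)\big)\,dt. \tag{22}$$

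Repeating the computation of Lemma 2.1 with (15) and (22), we get

$$dE_\mu\le\big(-2\dot v^TG_\mu\dot v-2\mu e^{-\mu t}g^Tv+c|q||v|^2\big)\,dt.$$

The term containing $g$ is nonpositive, so (19) holds.

Next let $\tilde p=e^{-\mu t}p-\mu Av=A\dot v+O(|q||v|)$. Then

$$d\tilde p+\big(Q(\mu)v+G_\mu\dot v+O(|q||v|)+e^{-\mu t}g\big)\,dt=e^{-\mu t}r.$$

By (17), $g^Tv\le c|q||v|$, and both $|q|$ and $|v|$ vary by bounded factors on $J$. So Lemma 3.1 gives (20). Since $|\dot v|\le c|v|$, we also have $|z|\le c|v|$.

Setting the coordinates of $v$ in $P$ to zero produces a point of $K_0$ at distance at most $c\,g^Tv$ from $v$. As $Q(\mu)z\in K_0^*$, this implies $v^TQ(\mu)z\ge-c|q||v|^2$. Now (21) follows from (20) and

$$v^TQ(\mu)v=(v-z)^TQ(\mu)(v-z)+2v^TQ(\mu)z.$$

∎

Note that (17) and (18) imply $|E_\mu|\le c|v|^2$. Also, if $\mu\notin\sigma(K_0)$, then $z=0$ in (20). For $R$ small enough this gives

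$$\max_J|v|^2\le c\int_J|\dot v|^2. \tag{23}$$

### 4.3. *Asymptotics of Departing Motions*

*Proof of Theorem 4.1(i)* The function $H$ is nonincreasing and tends to zero at $-\infty$, so $H\le0$. After a translation of time, the estimates above hold for $t\le0$. By (17), $q$ does not vanish.

*Step 1: exponential decay.* Suppose that $0\notin\sigma(K_0)$. We use the classical virial function $F=2q^Tp+q^TBq$. By (22) and the expansion of $H$,

$$\dot F=4\dot q^TA\dot q+2g^Tq-2H+O(|q|^3)\ge4\dot q^TA\dot q-c|q|^3.$$

For small $R$, inequality (23) with $\mu=0$ then gives

$$F(t)-F(t-1)\ge c_1\max_{[t-1,t]}|q|^2,\qquad c_1>0.$$

Moreover $|F|\le c_2|q|^2$, so $F\to0$ at $-\infty$. It follows that $F\ge0$, that $F\ge c_1|q|^2$, and that $F(t)\ge(1+c_1/c_2)F(t-1)$. Hence $q(t)=O(e^{\varepsilon t})$ for some $\varepsilon>0$.

*Step 2: the energy at the exact exponent.* Under either hypothesis, the number

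$$\lambda=\sup\{\mu:\ q(t)=O(e^{\mu t})\text{ as }t\to-\infty\}$$

is positive. It is finite by (17). From now on constants may depend on the motion.

Since $|q|\le ce^{5\lambda t/6}$, for $t\le0$ and $0\le\mu\le\lambda$ we have

$$e^{-2\mu t}|q|^3\le ce^{\lambda t/2}.$$

If $\mu<\lambda$, then $E_\mu\to0$ at $-\infty$. Integrate (19) from $-\infty$ to $t$, let $\mu\uparrow\lambda$ and apply Fatou's lemma. With $v=e^{-\lambda t}q$, we obtain

$$E_\lambda(t)+2\int_{-\infty}^t\dot v^TG_\lambda\dot v\le ce^{\lambda t/2}. \tag{24}$$

The matrix $G_\lambda$ is PD, because $\lambda>0$ and $B$ is PSD. So $W(t)=\int_{-\infty}^t|\dot v|^2$ is finite.

*Step 3: convergence.* Combine (24) with (18), and with (21) on $J=[t-1,t]$. For some $c>1$,

$$|\dot v(t)|^2+W(t)\le c\,\big(W(t)-W(t-1)\big)+ce^{\lambda t/2}. \tag{25}$$

In particular, $W(t-1)\le(1-1/c)W(t)+e^{\lambda t/2}$. By iteration, $W(t)=O(e^{2\delta t})$ for some $\delta\in(0,\lambda/4)$. Then (25) gives $\dot v(t)=O(e^{\delta t})$, and therefore $v(t)=x+O(e^{\delta t})$ for some $x$.

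By (20), $x$ belongs to the closed set $Z_\lambda$. The definition of $\lambda$ excludes $x=0$. This proves (16). ∎

### 4.4. *Existence of Departing Motions*

The theorem is local, so we may modify the data outside a neighborhood of $0$. We assume that they are defined on $\mathbb R^n$, that $M$ is bounded and uniformly PD, that $D$ is PSD and that $V$ is bounded. The next lemma uses the standard penalty and compactness argument, as in [15].

**LEMMA 4.3**

*(i) Consider motions defined on intervals that exhaust an open interval, with locally uniformly bounded positions and velocities. A subsequence converges locally uniformly to a motion, and its velocities converge almost everywhere.*

*(ii) For all $q_0\in K$ and $\mu\in\mathbb R$ there is a motion on $[0,\infty)$ with initial state $(q_0,\mu q_0)$.*

*Proof* (i) The components of the reactions $r_k$ are nonnegative measures. By (14), their masses are locally bounded. So the momenta $p_k$ have locally uniformly bounded variation.

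By the theorems of Helly and Arzelà–Ascoli, along a subsequence $p_k$ converges pointwise, $q_k\to q$ locally uniformly and $r_k\to r$ weakly. Then $r$ is $K^*$-valued and $q^Tr=\lim q_k^Tr_k=0$. Relations (14) and (15) pass to the limit in the sense of distributions by dominated convergence.

(ii) Let $\pi_k(q)=k\sum_{i\le m}\min\{q_i,0\}^2$. Solve the differential equation (14) with $r_k=-\frac12\nabla\pi_k(q_k)\,dt$ and initial state $(q_0,\mu q_0)$. The function $H+\pi_k$ satisfies (15) with equality. Hence the solution is global, its velocity is bounded uniformly in $k$, and $\operatorname{dist}(q_k,K)\le ck^{-1/2}$.

As in (i), the masses of $r_k$ are locally bounded. Therefore $\pi_k\,dt=-q_k^Tr_k$ tends to zero in mass on compact intervals. The argument of (i) now gives a limiting motion with $q(0)=q_0$, whose energy does not exceed that of the prescribed initial state.

The limiting reaction may have an atom $w_0$ at time zero, and $q_0^Tw_0=0$. Then $\dot q(0)=\mu q_0+M(q_0)^{-1}w_0$, which increases $H$ by $w_0^TM(q_0)^{-1}w_0$. So $w_0=0$. ∎

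*Proof of Theorem 4.1(ii)* Let $\lambda=\max\sigma(K_0)$, with eigenvector $x$. Choose $\mu\in(0,\lambda)$ such that $[\mu,\lambda)$ contains no eigenvalue. Since $B$ is PSD,

$$\mu^2x^TAx+x^TCx\le x^TQ(\mu)x<0.$$

For small $s>0$, let $q_s$ be a motion with initial state $(sx,\mu sx)$. Since $g^Tx=0$, it has $H(0)<0$, and $E_\mu(0)<0$ by (18).

Fix $R$ small, independently of $s$, and let $v=e^{-\mu t}q_s$. Suppose that $|q_s|\le R$ on $[0,k]$, with $k$ an integer. By (19) and (23), for integers $0\le j<k$,

$$E_\mu(j+1)\le E_\mu(j)-c_1|v(j)|^2,\qquad c_1>0.$$

Hence $c_1|v(j)|^2\le-E_\mu(k)\le c_2|v(k)|^2$, that is,

$$|q_s(j)|\le ce^{-\mu(k-j)}|q_s(k)|.$$

Taking $j=0$, we see that $|q_s|$ reaches $R$ at a first time $T_s$. Together with (17), the same inequality gives

$$|q_s(t)|\le ce^{\mu(t-T_s)}\quad\text{on }[0,T_s],$$

with $c$ independent of $s$. By (17), $T_s\to\infty$ as $s\to0$.

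Apply Lemma 4.3(i) to $q_s(T_s+\cdot)$. The limit is a motion on $(-\infty,0)$ with $|q(t)|+|\dot q(t)|\le ce^{\mu t}$. The uniform Lipschitz bound gives $|q(t)|\to R$ as $t\uparrow0$, so it is a departing motion. By part (i) of the theorem, it satisfies (16) with an eigenvalue not smaller than $\mu$. The only such eigenvalue is $\lambda$. ∎

*Proof of Theorem 4.1(iii)* We apply Lyapunov's classical construction on a face of $K$. Let $I=\{i\le m:x_i=0\}$, which contains $P$. Set $q_i=0$ for $i\in I$, and keep the equations (14) with indices outside $I$, with zero reaction.

They form a system $\dot\zeta=L\zeta+N(\zeta)$ for position and velocity, with $N(0)=0$ and $N'(\zeta)=O(|\zeta|)$. Since $w_i=0$ outside $I$, the pair $(x,\lambda x)$ defines an eigenvector $\zeta_0$ of $L$ associated to $\lambda$.

Choose $\gamma\in(\lambda,2\lambda)$ different from the real parts of the eigenvalues of $L$. The operator $d/dt-L$ has a right inverse $\Gamma$ that is bounded for the norm $\sup_{t\le t_0}e^{-\gamma t}|y(t)|$, uniformly in $t_0$. For $t_0$ sufficiently negative, the map $y\mapsto\Gamma N(e^{\lambda t}\zeta_0+y)$ is a contraction of the unit ball. Its fixed point gives a solution $q=e^{\lambda t}x+O(e^{\gamma t})$, with the corresponding expansions for $\dot q$ and $\ddot q$.

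The equations with indices in $I$ then define

$$r_i=\big(g_i+e^{\lambda t}w_i+O(e^{\gamma t})\big)\,dt.$$

For $t$ sufficiently negative these components are positive, and $q(t)\in K$. As $\dot q^Tr=0$, relation (15) holds with equality. ∎

The theorem completes the usual energy criterion for stability in the following way.

**COROLLARY 4.4** *Assume that $0\notin\sigma(K_0)$. The following statements are equivalent.*

*(a) The equilibrium is not Lyapunov stable in the class of motions (14)–(15).*

*(b) The linearized QEiCP has a positive eigenvalue.*

*(c) A departing motion exists.*

*Proof* Theorem 4.1(ii) shows that (b) implies (c), and (c) clearly implies (a).

Suppose that (b) fails. We claim that $x^TCx>0$ for all nonzero $x\in K_0$. Otherwise the continuous function $\mu\mapsto\min\{x^TQ(\mu)x:x\in K_0,\ |x|=1\}$ is nonpositive at $0$ and positive for large $\mu$. So it vanishes at some $\mu\ge0$. A minimizer then minimizes $x^TQ(\mu)x$ over $K_0$, and its optimality conditions give $\mu\in\sigma(K_0)$. This is a contradiction.

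Since $\operatorname{dist}(q,K_0)\le c\,g^Tq$ on $K$, there is $c_0>0$ such that

$$2V(q)\ge c_0|q|^2+(2-c|q|)\,g^Tq-c|q|^3\ge\tfrac12c_0|q|^2$$

for small $q\in K$. As $H$ is nonincreasing, the equilibrium is stable. ∎

## 5. Examples

**The threshold cannot be lowered.** Let $K=\mathbb R_+$, $A=C=1$ and $B=0$. Then $\beta=0$ and $\sigma(K)$ is empty. For $\varrho\in(0,1]$, the function

$$u(t)=\varrho^k|\sin t|,\qquad k\pi\le t\le(k+1)\pi,$$

is a motion with exponent $(\log\varrho)/\pi$. So every number in $(-\infty,\beta]$ is a growth exponent, and none is an eigenvalue.

**Co-hyperbolicity does not remove the threshold.** Let $\kappa=4650^{-1/2}$, $a=31\kappa$ and

$$K=\{u\in\mathbb R^2:|u_2|\le au_1\},\qquad A=I,\quad B=\begin{bmatrix}3&0\\0&-1\end{bmatrix},\quad C=\begin{bmatrix}2&0\\0&-6\end{bmatrix}.$$

A linear change of variables turns $K$ into $\mathbb R^2_+$. Here $\beta=1/2$. The matrix $Q(-3/2)$ is negative definite, so the discriminant in (2) is positive for every $x\ne0$. Since $a^2=31/150$, both $x^TBx$ and $x^TCx$ are positive on $K\setminus\{0\}$. Hence all the eigenvalues are negative.

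On $[0,\tau]$, with $\tau=\log2$, define

$$u_1(t)=3e^{-t}-2e^{-2t},\qquad u_2(t)=\kappa(5e^{3t}-36e^{-2t}).$$

This solves the equation with zero reaction. We have $u_1\ge1$, with equality at both ends, and $u_2$ increases from $-a$ to $a$. So $u$ stays in $K$. Extend it by $u_1(t+\tau)=u_1(t)$ and $u_2(t+\tau)=-u_2(t)$.

At time $\tau$ the velocity jumps from $(-1/2,\,138\kappa)$ to $(1,\,-87\kappa)$. The jump equals $225\kappa\,(a,-1)$, which lies in $K^*$ and is orthogonal to $u(\tau)=(1,a)$. The squared speed drops from $1/4+19044/4650$ to $1+7569/4650$. The other impacts follow by symmetry. Thus $u$ is a periodic motion, and its exponent $0$ is not an eigenvalue.

By Lemma 2.1, $e^{\varepsilon t}u$ is a motion for the pencil $Q(\lambda-\varepsilon)$. For small $\varepsilon>0$, this is a symmetric co-hyperbolic system with an exponentially growing motion and only negative eigenvalues.

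**Symmetry cannot be dropped.** Let $K=\mathbb R^2$, $A=I$, $B=0$, and let $C$ be the rotation by a right angle. There is no real eigenvalue, but some solutions have exponent $1/\sqrt2>\beta=0$.

## 6. Conclusions

For symmetric systems with a PD mass matrix and impacts that create no energy, the QEiCP determines all growth exponents above $\beta$. On polyhedral cones it also determines the asymptotic form of the corresponding motions, and the local maximizers of (2) identify the stable modes. For nonlinear systems with PSD damping and independent constraints, it describes every departing motion when zero is not an eigenvalue.

We have not characterized the exponents at or below $\beta$, nor proved convergence of the direction on nonpolyhedral cones. Departing motions that decay more slowly than any exponential, which require $0\in\sigma(K_0)$, are also not covered. Coulomb friction destroys the structure used in Lemma 2.1 and would need a different argument.
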